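\documentclass[11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Optimal order of accuracy of feed-forward control for a musculoskeletal ODE and its attainment by $n+1$ routed muscles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a limb with $n$ degrees of freedom, wire-like muscles and viscous joints can follow a prescribed motion without sensors, when the tensions are bounded by a large number $K$. The initial state, inertia, viscosity and external force are known only within bounds. If the muscular potential is a single confining well and satisfies a non-resonance condition, an explicit virtual trajectory control has error $O(K^{-1/4}e^{-\mu t/2}+K^{-1/2})$ after an arbitrarily short time, where $\mu$ is a lower bound for the ratio of viscosity to inertia. No feed-forward control improves either power of $K$. The whole bound is optimal up to a constant when the viscosity may equal $\mu$ times the inertia. Every tree-like skeleton of hinge and ball joints with limited convex ranges can be fitted with $n+1$ muscles with routing points that satisfy the hypotheses. An example shows that non-resonance cannot be omitted for motions of unlimited duration.
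\end{abstract}

\tableofcontents

\section{Introduction}

Two classical explanations of human movement suggest how to drive a robot without sensors. In the equilibrium point hypothesis \cite{Fe}, a posture is selected by making it a stable equilibrium of the muscular forces. In the virtual trajectory hypothesis \cite{Ho}, a movement is produced by sliding that equilibrium along the desired path, so that no inverse dynamics has to be computed. The latter is disputed for fast multi-joint movements at physiological stiffness \cite{KK}. Three mathematical questions arise. Does the strategy succeed when the tensions are large? Can another feed-forward strategy do better? Which skeletons can be given suitable muscles?

For fixed targets, Kino et al.\ \cite{K13,K17} studied a 2-link-6-muscle arm under constant tensions. They related convergence to a minimum of the potential generated by those tensions. Kosugi, Kino, Goto and Matsutani \cite{KKGM} found a sufficient condition for a 1-link-2-muscle finger with routing points. Conditions for more general systems were later given in \cite{O23,K25}, and arrangements were optimized numerically in \cite{K21}. These works address the stability of a posture. We know of no earlier result that determines the optimal accuracy for moving targets or provides an arrangement for a general skeleton.

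We keep the assumptions of \cite{KKGM} that muscles are wires without viscoelasticity and that the joints are viscous. We allow any number of joints and an external force. The posture $\theta$ ranges over a bounded open set $\Omega\subset\RR^n$, and Muscle $j$ has length $q_j(\theta)$ and tension $F_j(t)\geq0$. The virtual work of the muscles is $-\sum_jF_j\,dq_j$, so the Lagrange equation reads
\begin{equation}\label{meq}
\frac{d}{dt}\big(M(\theta)\dot\theta\big)-\frac12\nabla_\theta\lan M(\theta)\dot\theta,\dot\theta\ran+D(\theta)\dot\theta+\sum_{j=1}^mF_j(t)\nabla q_j(\theta)=f(t).
\end{equation}
Here $M$ is the inertia matrix and $D$ is the viscosity matrix. The term $f$ is an unknown bounded force, which may include gravity. A \emph{feed-forward control} is a choice of $F$ as a function of time alone.

Our aim is to answer the three questions for \eqref{meq}, asymptotically in the bound $K$ on the tensions. The initial state and the coefficients are known only within bounds, and $D\geq\mu M$. The target has bounded velocity and acceleration. These bounds may be arbitrarily large, and $\mu>0$ may be arbitrarily small.
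\begin{itemize}
\item Suppose that the potential of every target is a single confining well, and that no natural frequency is a sum of two or three natural frequencies. Then a virtual trajectory control has error at most
\[
C\big(K^{-1/4}e^{-\mu t/2}+K^{-1/2}\big)
\]
from an arbitrarily early time onward (Theorem \ref{thm:upper}). For movements that end at a given time, the same powers of $K$ hold without the frequency condition.
\item No feed-forward control has better powers of $K$, even if $M$ and $D$ are known. If $D=\mu M$ is possible, the exponential factor is optimal as well (Theorem \ref{thm:lower}).
\item For any tree of hinge and ball joints with limited convex ranges, the hypotheses can be met by $n+1$ muscles with finitely many routing points, and not by fewer (Theorem \ref{thm:design}).
\end{itemize}
We also show that a potential well alone does not suffice for movements of unlimited duration. With two degrees of freedom, resonance can drive the limb to the boundary of its range for every large $K$ (Proposition \ref{prop:res}).

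The main difficulty is that tension supplies stiffness but no damping. Standard tracking theorems for manipulators add strong damping by feeding back the velocity \cite{KMA} or a filtered position \cite{Lo}. We first let the tension grow rapidly, which acts as friction in a rescaled time. This device is familiar from prescribed-time control \cite{So} and accelerated gradient flows \cite{WWJ}. After the tension saturates, we use the total action as a Lyapunov function, following the classical theory of adiabatic invariants and normal forms \cite{AKN}. The lower bound rests on Liouville's theorem, which limits the cooling of atoms by time-dependent potentials in a similar way \cite{KP}.

Section \ref{sec:pre} collects the classical tools. Section \ref{sec:cond} states the hypotheses and the theorems, which are proved in Sections \ref{sec:upper}--\ref{sec:design}. Section \ref{sec:cases} treats the finger of \cite{KKGM} and the resonant example.

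\section{Preliminaries}\label{sec:pre}

We identify a position--momentum pair $(\xi,\eta)$ with $w=\xi+i\eta\in\CC^n$. The Hamiltonian vector field of a real function $h$ is then $X_h=-2i\,\partial h/\partial\bar w$. On $\CC^n$, $\lan\cdot,\cdot\ran$ denotes the Hermitian product.

We begin with a form of Birkhoff's normalization (see \cite{AKN}). The proof is included because eigenvalues are allowed to cross.

\begin{prop}\label{prop:nf}
Let $h(w)=\frac12\lan\Lambda w,w\ran+O(|w|^3)$ be real and smooth, where $\Lambda$ is real, symmetric and positive definite. Assume that no eigenvalue of $\Lambda$ is a sum of two or three eigenvalues, repetitions being allowed. Then there are symplectic coordinates $\zeta=w+O(|w|^2)$ near $0$ in which
\[
h=\tfrac12\lan\Lambda\zeta,\zeta\ran+h_4(\zeta)+O(|\zeta|^5),
\]
where $h_4$ is homogeneous of degree four and $\re\lan X_{h_4}(\zeta),\zeta\ran=0$. If $h$ depends smoothly on parameters, so do the coordinates.
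\end{prop}

\begin{proof}
Let $h_2$ be the quadratic part. The Poisson bracket with $h_2$ preserves the space of polynomials of bidegree $(j,l)$ in $(w,\bar w)$. Up to a factor $\pm i$, each of its eigenvalues on this space is a sum of $j$ eigenvalues of $\Lambda$ minus a sum of $l$ eigenvalues. It is therefore invertible when $j+l\in\{3,4\}$ and $j\neq l$. The inverse is smooth in $\Lambda$.

Let $\chi$ be a real homogeneous polynomial of degree $d\geq3$. Composing $h$ with the time-one map of $X_\chi$ preserves the terms of degree less than $d$ and adds $\{h_2,\chi\}$ to those of degree $d$. Taking $d=3$ and then $d=4$, we remove all cubic terms and all quartic terms except those of bidegree $(2,2)$. These are invariant under $\zeta\mapsto e^{i\phi}\zeta$, so their flow conserves $|\zeta|^2$.
\end{proof}

Next we state Liouville's theorem for \eqref{meq}. Volumes are measured in the variables $(\theta,p)$ with $p=M(\theta)\dot\theta$.

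\begin{prop}\label{prop:liou}
Let $F$ and $f_0$ be bounded measurable functions of time, and let $b\in\RR$. If $f=b\dot\theta+f_0(t)$ in \eqref{meq}, then the Jacobian determinant of the flow has logarithmic derivative $\tr\big((bI-D)M^{-1}\big)$ along each solution.
\end{prop}

Indeed, all the other terms of the equation are Hamiltonian and have zero divergence.

Finally, we recall first-order averaging \cite{AKN}, in a form that follows from integration by parts and Gronwall's inequality.

\begin{prop}\label{prop:av}
Consider $\dot u=G_0(t,u)+\sum_{l=1}^Ne^{i\phi_l(t)/\ep}G_l(t,u)$ on $[0,1]$. Assume that the $G_l$ and the real phases $\phi_l$ are smooth and that no $\dot\phi_l$ vanishes. Then each solution is within $O(\ep)$ of the solution of $\dot u=G_0(t,u)$ with the same initial value. This holds uniformly on compact sets of initial values and parameters for which the latter solution exists on $[0,1]$.
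\end{prop}

\section{Tracking conditions of a musculoskeletal system with $n$ degrees of freedom}\label{sec:cond}

The functions $q=(q_1,\dots,q_m)$, $M$ and $D$ are smooth on a fixed neighborhood of $\overline\Omega$. We fix constants $\mu,B>0$ and a compact \emph{workspace} $W\subset\Omega$ with nonempty interior. We also fix a set $\MM$ of pairs $(M,D)$ of symmetric positive definite matrix functions. We assume that $\MM$ is compact in $C^\infty$ and that $D\geq\mu M$ for each pair.

A \emph{target motion} is a $C^2$ curve $\theta_d:[0,\infty)\to W$ with $|\dot\theta_d|,|\ddot\theta_d|\leq B$. A solution of \eqref{meq} is \emph{admissible} if $f$ is measurable and
\[
(M,D)\in\MM,\qquad |f|\leq B,\qquad \theta(0)\in W,\qquad|\dot\theta(0)|\leq B.
\]
Given a target motion and a feed-forward control, the worst error from time $t$ onward is
\[
E(t):=\sup\big\{|\theta(t')-\theta_d(t')| : t'\geq t,\ \theta\text{ admissible}\big\}.
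\]
We set $E\equiv\infty$ if some admissible solution reaches $\partial\Omega$.

We use three hypotheses on the muscular arrangement. The first is the potential condition of \cite{K17,KKGM}.
\begin{itemize}
\item[(H1)] There is a smooth map $v$ from a neighborhood of $W$ to $(0,1]^m$ such that the potential $P(\theta;a):=\lan q(\theta)-q(a),v(a)\ran$ satisfies
\[
\nabla P(a;a)=0\quad\text{and}\quad H(a):=\nabla^2P(a;a)>0.
\]
\end{itemize}
Here $\nabla$ acts on $\theta$, and $v(a)$ is an internal force balancing at $a$. The second hypothesis says that the well contains the workspace.
\begin{itemize}
\item[(H2)] For $a\in W$, the only critical point of $P(\cdot;a)$ in $\overline\Omega$ is $a$, and
\[
\max_WP(\cdot;a)<\min_{\partial\Omega}P(\cdot;a).
\]
\end{itemize}
The third concerns the \emph{natural frequencies} at $a$, which are the square roots of the eigenvalues of $M(a)^{-1}H(a)$.
\begin{itemize}
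\item[(H3)] For $a\in W$ and $(M,D)\in\MM$, no natural frequency is a sum of two or three natural frequencies, repetitions being allowed.
\end{itemize}
Hypothesis (H3) permits equal frequencies, and it is automatic when $n=1$.

Our control applies the internal force that balances at the current target, with a gain that rises to $K$ shortly before time $t_0$:
\begin{equation}\label{ctrl}
F(t)=\ep(t)^{-2}\,v(\theta_d(t)),\qquad \ep(t):=\max\big\{\beta(t_0-t),\,K^{-1/2}\big\}.
\end{equation}
Thus $0<F_j\leq K$. Apart from the three constants $\beta,t_0,K$, the control is determined by the target and the geometry of the muscles.

\begin{thm}\label{thm:upper}
Assume (H1) and (H2). There exist $\beta,t_*>0$ such that, for every $t_0\in(0,t_*]$, the control \eqref{ctrl} has the following properties.
\begin{itemize}
\item[(i)] For each $T>0$ there are $c,C,K_0>0$ such that, for $K\geq K_0$ and every target motion that is constant on $[T,\infty)$,
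\[
E(t)\leq C\big(K^{-1/4}e^{-ct}+K^{-1/2}\big)\quad\text{for }t\geq t_0.
\]
\item[(ii)] If (H3) also holds, there are $C,K_0>0$ such that, for $K\geq K_0$ and every target motion,
\begin{equation}\label{upper}
E(t)\leq C\big(K^{-1/4}e^{-\mu t/2}+K^{-1/2}\big)\quad\text{for }t\geq t_0.
\end{equation}
Moreover, any two admissible solutions with the same $M$, $D$ and $f$ approach each other exponentially, in position and in velocity.
\end{itemize}
\end{thm}

The next theorem applies to every arrangement and every feed-forward control. It uses none of (H1)--(H3), and $\MM$ may consist of a single pair.

\begin{thm}\label{thm:lower}
Let $(M,D)\in\MM$ and $\nu:=\frac1n\max_{\overline\Omega}\tr(M^{-1}D)$. There are $c,K_0>0$ such that, for $K\geq K_0$, every target motion and every measurable $F:[0,\infty)\to[0,K]^m$,
\begin{equation}\label{lower}
E(t)\geq c\big(K^{-1/4}e^{-\nu t/2}+K^{-1/2}\big)\quad\text{for }t\geq0.
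\end{equation}
\end{thm}

\begin{rem}
If $\MM$ contains a pair with the least permitted viscosity $D=\mu M$, then $\nu=\mu$ for that pair. Under (H1)--(H3), the control \eqref{ctrl} is then optimal among all feed-forward controls up to a constant factor, simultaneously for all $t\geq t_0$, all large $K$ and all target motions. We make no claim that $K_0$ lies in the physiological range.
\end{rem}

It remains to realize the hypotheses. A \emph{skeleton} is a finite tree of rigid links, one of which is a fixed base, connected by hinge and ball joints. Joint $i$ is described by its angle $\theta^i\in\RR$ or its rotation vector $\theta^i\in\RR^3$. Its range is a convex open set $\Omega_i$ with closure in $\{|\theta^i|<\pi\}$, and $\Omega=\prod_i\Omega_i\subset\RR^n$.

A \emph{routed muscle} is a polygonal line with finitely many vertices, each fixed on a link. It may cross a joint several times. Friction at the routing points and interference between parts are ignored. The geared virtual links of \cite{KKGM} are not needed.

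\begin{thm}\label{thm:design}
For every skeleton, every workspace $W\subset\Omega$ and every class $\MM$ as above, there are $n+1$ routed muscles that satisfy (H1), (H2) and (H3). No arrangement of fewer muscles satisfies (H1).
\end{thm}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The constants below are independent of $K$, the target motion and the admissible solution. Their uniformity in $(M,D)$ and in $a\in W$ comes from compactness. We take $\beta$ to be the minimum of all natural frequencies over $W$ and $\MM$.

Write $a=\theta_d(t)$ and set
\[
x=\theta-a,\qquad y=\ep M(\theta)\dot x,\qquad z=(x,y),
\]
\[
h(a,z)=\tfrac12\lan M(a+x)^{-1}y,y\ran+P(a+x;a).
\]
Substituting $\dot\theta=\dot x+\dot a$ in \eqref{meq}, we obtain
\begin{equation}\label{sys}
\dot x=\frac1\ep\,\partial_yh,\qquad
\dot y=-\frac1\ep\,\partial_xh+\frac{\dot\ep}{\ep}\,y+(\Gamma-D)M^{-1}y+\ep g.
\end{equation}
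Here $\Gamma_{jl}=\partial_{\theta_j}(M\dot a)_l-\partial_{\theta_l}(M\dot a)_j$ is skew-symmetric, and
\[
g=f-M\ddot a-\big((\dot a\cdot\nabla)M\big)\dot a+\tfrac12\nabla\lan M\dot a,\dot a\ran-D\dot a.
\]
Both $\Gamma$ and $g$ are bounded, together with their derivatives in $x$.

By (H2), the minimum of $P(\cdot;a)$ over $\overline\Omega$ is attained in the interior, and hence only at $a$. Using (H1) near $a$ and (H2) away from $a$, we get
\begin{equation}\label{well}
c|x|^2\leq P\leq C|x|^2,\qquad c|x|\leq|\nabla P|\leq C|x|\qquad\text{for }\theta\in\overline\Omega,\ a\in W.
\end{equation}
In particular, $h$ is comparable to $|z|^2$.

Let $t_1=t_0-K^{-1/2}/\beta$ be the time at which the gain reaches $K$. It is positive for large $K$. The first lemma shows that the rising gain focuses all admissible solutions.

\begin{lem}\label{lem:ramp}
If $t_0$ is small enough, every admissible solution stays in $\Omega$ on $[0,t_1]$ and satisfies $|z(t_1)|\leq Ct_0^{-1/2}K^{-1/4}$.
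\end{lem}

\begin{proof}
In this proof the constants are also independent of $t_0\leq1$. Introduce the time $s$ by $ds=dt/\ep$ and $s(0)=0$, and denote $d/ds$ by a prime. Then $\ep=\beta t_0e^{-\beta s}$, $a'=O(\ep)$ and
\[
x'=\partial_yh,\qquad y'=-\partial_xh-\beta y+O(\ep|y|+\ep^2).
\]
Hence
\begin{equation}\label{energy}
h'=-\beta\lan M^{-1}y,y\ran+O\big(\ep(1+h)\big).
\end{equation}
We have $\int\ep\,ds\leq t_0$, $y(0)=O(t_0)$ and $\theta(0)\in W$. As long as $\theta\in\Omega$, Gronwall's inequality therefore gives
\[
h\leq\max_WP(\cdot;a)+Ct_0.
\]
For small $t_0$, (H2) makes the right-hand side smaller than $\min_{\partial\Omega}P(\cdot;a)$. Thus $\theta$ stays in $\Omega$ and $z$ is bounded.

Since $\partial_xh=\nabla P+O(|y|^2)$, we next find
\[
\lan\nabla P,y\ran'\leq-\tfrac12|\nabla P|^2+C|y|^2+C\ep.
\]
Let $V=h+\delta\lan\nabla P,y\ran$ with $\delta>0$ small. By \eqref{well} and \eqref{energy}, $V$ is comparable to $|z|^2$ and $V'\leq-cV+C\ep$. Consequently $|z|+\ep\leq Ce^{-cs}$, after decreasing $c$.

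To obtain the exact rate, put
\[
Q=\lan H(a)x,x\ran+\lan M(a)^{-1}y,y\ran+\beta\lan x,y\ran.
\]
This form is uniformly positive definite by the choice of $\beta$. For fixed $a$, the linear system $x'=M(a)^{-1}y$, $y'=-H(a)x-\beta y$ gives exactly $Q'=-\beta Q$. For the full system it follows that
\[
Q'=-\beta Q+O\big(|z|^3+\ep|z|^2+\ep^2|z|\big).
\]
Therefore, almost everywhere,
\[
(\sqrt Q)'\leq\big(-\tfrac\beta2+Ce^{-cs}\big)\sqrt Q+Ce^{-2\beta s}.
\]
We conclude that $\sqrt Q\leq Ce^{-\beta s/2}=C(\ep/(\beta t_0))^{1/2}$. At $t=t_1$ this is the assertion.
\end{proof}

From now on $t\geq t_1$, so that $\ep=K^{-1/2}$ is a small constant. Constants may depend on $t_0$. Lemma \ref{lem:ramp} reads $|z(t_1)|\leq C\sqrt\ep$.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
We may assume $T\geq t_0$. Both $h$ and $\partial_zh$ vanish at $z=0$ for every $a$, so $\partial_ah=O(|z|^2)$. By \eqref{sys}, $\dot h\leq Ch+C\ep^2$. Hence $h\leq C_T\ep$ on $[t_1,T]$.

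For $t\geq T$ the target is at rest, and $\dot h\leq-c|y|^2+C\ep^2$. While $z$ is small we also have
\[
\frac{d}{dt}\,\ep\lan x,y\ran\leq-c|x|^2+C|y|^2+C\ep^2.
\]
For small $\delta>0$, the function $V=h+\delta\ep\lan x,y\ran$ is comparable to $|z|^2$ and satisfies $\dot V\leq-cV+C\ep^2$. So $z$ remains small, and $|z|^2\leq C_T\,\ep e^{-ct}+C\ep^2$. This proves (i).
\end{proof}

For a target that never stops, the term $\partial_ah\cdot\dot a$ can exceed the dissipation, and the energy is no longer a Lyapunov function. The next lemma provides a replacement.

\begin{lem}\label{lem:action}
Assume (H3) and let $\ep$ be small. On a fixed neighborhood of $z=0$ there are time-dependent coordinates $u\in\CC^n$, uniformly bi-Lipschitz in $z$ and vanishing at $z=0$, in which \eqref{sys} becomes
\begin{equation}\label{ueq}
\dot u=\frac1\ep\big(-i\Lambda u+X_{h_4}(u)\big)+Lu+r(t,u).
\end{equation}
Here $\Lambda$ and $h_4$ depend on $t$ and are as in Proposition \ref{prop:nf}, with bounded coefficients. The matrix $L=L(t)$ and the remainder satisfy
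\begin{gather*}
\re\lan Lu,u\ran\leq-\tfrac\mu2|u|^2,\\
|r|\leq C\big(\ep^{-1}|u|^4+|u|^2+\ep\big),\qquad
|d_ur|\leq C\big(\ep^{-1}|u|^3+|u|+\ep\big).
\end{gather*}
\end{lem}

\begin{proof}
In this proof $M,D,H,\Gamma$ are evaluated at $\theta=a$. Put
\[
\Lambda=(M^{-1/2}HM^{-1/2})^{1/2},\qquad S=M^{-1/2}\Lambda^{-1/2},\qquad w=\xi+i\eta=S^{-1}x+iS^\top y.
\]
For fixed $a$ this change is symplectic, and $h=\frac12\lan\Lambda w,w\ran+O(|w|^3)$. The eigenvalues of $\Lambda$ are the natural frequencies. Set
\[
A=S^{-1}\dot S,\qquad N=M^{-1/2}(\Gamma-D)M^{-1/2}.
\]
The motion of $S$ and the term $(\Gamma-D)M^{-1}y$ contribute the linear terms $-A\xi$ to $\dot\xi$ and $(A^\top+\Lambda^{-1/2}N\Lambda^{1/2})\eta$ to $\dot\eta$. Their contribution to $\dot w$ is $L_1w+L_2\bar w$, where
\[
L_1=\tfrac12\big(A^\top-A+\Lambda^{-1/2}N\Lambda^{1/2}\big),\qquad
L_2=-\tfrac12\big(A^\top+A+\Lambda^{-1/2}N\Lambda^{1/2}\big).
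\]

By (H3), we may apply Proposition \ref{prop:nf} with $a$ as a parameter. The difference $\zeta-w$ and its derivative in $a$ are $O(|w|^2)$, so the linear terms just computed are unchanged. We obtain
\[
\dot\zeta=\frac1\ep\big(-i\Lambda\zeta+X_{h_4}(\zeta)+O(|\zeta|^4)\big)+L_1\zeta+L_2\bar\zeta+O(|\zeta|^2)+\ep\tilde g(t,\zeta).
\]
The two $O$-terms and $\tilde g$ are smooth in $\zeta$, with uniformly bounded derivatives.

Now define real matrices $Y_1,Y_2$ by
\[
\Lambda^{1/2}Y_1+Y_1\Lambda^{1/2}=\tfrac12\Lambda^{-1/2}N,\qquad \Lambda Y_2+Y_2\Lambda=-L_2.
\]
These equations are uniquely solvable because $\Lambda>0$. The solutions are smooth functions of $(a,\dot a)$, so $Y_j$ and $\dot Y_j$ are bounded. Taking the commutator of the first equation with $\Lambda^{1/2}$ gives
\[
\Lambda Y_1-Y_1\Lambda=\tfrac12\big(N-\Lambda^{-1/2}N\Lambda^{1/2}\big).
\]
Substitute $\zeta=u+i\ep(Y_1u+Y_2\bar u)$. The linear terms of order $\ep^0$ in $\dot u$ are
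\[
(L_1+\Lambda Y_1-Y_1\Lambda)u+(L_2+\Lambda Y_2+Y_2\Lambda)\bar u=\tfrac12(A^\top-A+N)u=:Lu.
\]
The symmetric part of the real matrix $L$ is $-\frac12M^{-1/2}DM^{-1/2}\leq-\frac\mu2I$. The substitution differs from the identity by a real-linear map of size $O(\ep)$. Hence its remaining contributions are $O(|u|^3+\ep)$, with derivatives $O(|u|^2+\ep)$. This proves the bounds on $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
By Lemma \ref{lem:ramp}, there is $R$ independent of $\ep$ such that $|u(t_1)|\leq R\sqrt\ep$. The term of \eqref{ueq} with the factor $1/\ep$ does not change $|u|$. As long as $|u|\leq2R\sqrt\ep$, we have $|r|\leq C_R\ep$, and hence
\[
\frac{d}{dt}|u|\leq-\frac\mu2|u|+C_R\ep,\qquad
|u(t)|\leq R\sqrt\ep\,e^{-\mu(t-t_1)/2}+\frac{2C_R}{\mu}\,\ep.
\]
For small $\ep$ the last expression is less than $2R\sqrt\ep$. The estimate thus holds for all $t\geq t_1$, and the solution stays in $\Omega$. Since $|x|\leq C|u|$ and $\ep=K^{-1/2}$, this is \eqref{upper}.

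Two solutions $u,\tilde u$ with the same $M,D,f$ satisfy the same equation \eqref{ueq}. They eventually lie in a ball of radius $O(\ep)$ about $0$. On this ball, $\ep^{-1}X_{h_4}+r$ has Lipschitz constant $O(\ep)$. Therefore
\[
\frac{d}{dt}|u-\tilde u|\leq\Big(-\frac\mu2+C\ep\Big)|u-\tilde u|,
\]
which proves the last assertion.
\end{proof}

\begin{rem}\label{rem:local}
Without (H2), Theorem \ref{thm:upper} remains true for the admissible solutions with $|\theta(0)-\theta_d(0)|\leq\delta$, where $\delta>0$ is independent of $K$. Indeed, (H1) gives \eqref{well} on a fixed ball $|x|\leq r_0$. The first step of Lemma \ref{lem:ramp} gives $h\leq C\delta^2+Ct_0$, which keeps $x$ in that ball. The rest of the proof is unchanged.
\end{rem}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use only solutions with the given pair $(M,D)$. Fix $t$ and write $E=E(t)$. We may assume $K\geq1$ and $E\leq\delta$ for a small constant $\delta<\operatorname{dist}(W,\partial\Omega)$, since otherwise \eqref{lower} holds with $c=\delta/2$. Put $b=1+\max_{\overline\Omega}\|D\|$.

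The following lemma says that, under bounded tensions, solutions that stay close in position are also close in velocity.

\begin{lem}\label{lem:vel}
Let $\delta$ be small and $K$ large. Let $\theta,\theta_*$ be admissible solutions whose forces satisfy $|f-f_*|\leq b|\dot\theta-\dot\theta_*|$. Then, on $[t,\infty)$,
\begin{equation}\label{box}
|\theta-\theta_*|\leq2E,\qquad|\dot\theta-\dot\theta_*|\leq C_2\sqrt K\,E,
\end{equation}
where $C_2$ is independent of $K$, $F$, $\theta_d$ and $t$.
\end{lem}

\begin{proof}
The first inequality follows from the definition of $E$. Write \eqref{meq} as $\ddot\theta=M^{-1}f+G$, where
\[
|G|+|\partial_\theta G|\leq C(K+|\dot\theta|^2),\qquad|\partial_{\dot\theta}G|\leq C(1+|\dot\theta|).
\]

We claim that every admissible solution has $|\dot\theta|\leq\sqrt K$ on $[t,\infty)$. Suppose that $U=|\dot\theta(t')|>\sqrt K$ for some $t'\geq t$. For a small constant $c_1$, the velocity stays within $U/2$ of $\dot\theta(t')$ on $[t',t'+c_1/U]$. So $\theta$ is displaced by at least $c_1/2$ on this interval. On the other hand, the displacement is at most $2\delta+Bc_1/U$. This is a contradiction if $\delta\leq c_1/8$ and $\sqrt K>4B$.

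The segment from $\theta$ to $\theta_*$ lies within distance $\delta$ of $W$. By the claim and the mean value theorem, $x=\theta-\theta_*$ satisfies
\[
|\ddot x|\leq C_1\big(K|x|+\sqrt K|\dot x|\big)\quad\text{on }[t,\infty).
\]
Let $U_1=\sup_{[t,\infty)}|\dot x|$, which is finite. Taylor's formula with the forward step $\tau=1/(C_1\sqrt K)$ gives
\[
U_1\leq\frac{4E}\tau+\frac{\tau C_1}2\big(2KE+\sqrt KU_1\big)=(4C_1+1)\sqrt KE+\frac{U_1}2.\qedhere
\]
\end{proof}

Fix an admissible solution $\theta_*$ with $f_*=0$. At any time, the states satisfying \eqref{box} form a set of volume at most $C(\sqrt KE^2)^n$, because $\det M$ is bounded.

The admissible initial states have positive volume. Let them evolve with $f=0$. By Proposition \ref{prop:liou}, their image at time $t$ has volume at least $ce^{-n\nu t}$. By Lemma \ref{lem:vel}, the image satisfies \eqref{box}. Comparing the volumes yields
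\begin{equation}\label{low1}
E\geq cK^{-1/4}e^{-\nu t/2}.
\end{equation}

After time $t$, continue these solutions with the force $f=\Pi\big(b(\dot\theta-\dot\theta_*)\big)$, where $\Pi$ is the nearest-point projection onto the ball of radius $B$. Along each solution this force is a function of time bounded by $B$. Thus each solution is admissible, and Lemma \ref{lem:vel} applies to it.

Suppose that $bC_2\sqrt KE<B$. Then $\Pi$ acts as the identity near all these solutions. Since $bI-D\geq I$, Proposition \ref{prop:liou} shows that the volume of their states tends to infinity. This contradicts \eqref{box}. Hence $E\geq B/(bC_2\sqrt K)$, and together with \eqref{low1} this proves Theorem \ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:design}}\label{sec:design}

We first prove the lower bound on $m$, which agrees with the classical bound for force closure \cite{MLS}. Let $J$ be the $m\times n$ Jacobian matrix of $q$. By (H1), $J(a)^\top v(a)=0$ near $W$. Differentiating in $a$ gives $H=-J^\top dv$, so $J$ has rank $n$. Since $J^\top$ also annihilates $v\neq0$, we have $m\geq n+1$.

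For the construction, let $G=SO(2)$ for a hinge and $G=SO(3)$ for a ball joint. Take points $\alpha,\alpha'$ on the two adjacent links, measured from the center of the joint. For a hinge, take them in a plane perpendicular to the axis. At the relative rotation $R\in G$, the segment joining them has length $|\alpha-R\alpha'|$. This function is smooth if $|\alpha|\neq|\alpha'|$.

\begin{lem}\label{lem:dense}
Functions of the form $c_0+\sum_{l=1}^N|\alpha_l-R\alpha_l'|$, with $c_0\in\RR$ and $|\alpha_l|\neq|\alpha_l'|$, are dense in $C^2(G)$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be their closure. It is a convex cone, because $\alpha_l$ and $\alpha_l'$ can be scaled together. It contains all constants and is invariant under left and right translations. Hence the convolution $\rho*\varphi$ belongs to $\mathcal C$ for $\varphi\in\mathcal C$ and continuous $\rho\geq0$. It follows that
\[
-\rho*\varphi=(\max\rho-\rho)*\varphi-(\max\rho)\int_G\varphi\ \in\ \mathcal C.
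\]
Letting $\rho$ run through an approximate identity, we get $-\varphi\in\mathcal C$. Thus $\mathcal C$ is a closed linear subspace.

For a unit vector $e$ and $|s|<1$, it contains
\[
|e-sRe|=\big(1-2s\lan e,Re\ran+s^2\big)^{1/2}.
\]
It therefore contains every derivative of this function in $s$ at $s=0$. The $l$-th derivative is a polynomial in $\lan e,Re\ran$ of degree exactly $l$, since $\binom{1/2}{l}\neq0$. So $\mathcal C$ contains all polynomials in $\lan e,Re\ran$.

Among these is a nonzero matrix coefficient of every irreducible real representation of $G$. For $SO(2)$ it is $\cos l\theta$. For $SO(3)$ it is the $l$-th Legendre polynomial, which belongs to the spherical harmonics of degree $l$. By irreducibility, the two-sided translates of one such coefficient span all coefficients of that representation. By complete reducibility, $\mathcal C$ contains all polynomials in the entries of $R$. These are dense in $C^2(G)$.
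\end{proof}

\begin{lem}\label{lem:route}
Let $\varphi_i$ be smooth near $\overline{\Omega_i}$. Up to an additive constant, $\sum_i\varphi_i(\theta^i)$ can be approximated arbitrarily well in $C^2(\overline\Omega)$ by the length of one routed muscle.
\end{lem}

\begin{proof}
The ball $\{|\theta^i|<\pi\}$ is a chart of $G$, so $\varphi_i|_{\overline{\Omega_i}}$ extends smoothly to $G$. Apply Lemma \ref{lem:dense} to $\varphi_i/2$, using at least one segment at each joint. Start on the base and traverse the tree depth first, running through each chosen segment once in each direction. Connect successive segments by straight pieces whose two ends lie on the same link. These pieces have constant length, so the resulting polygonal line has the required length function.
\end{proof}

We now choose ideal length functions. Let $\lambda_-I\leq M\leq\lambda_+I$ on $W$ for all pairs in $\MM$, with $\lambda_->0$, and fix $\kappa>9\lambda_+/\lambda_-$. For each joint, take a smooth convex function $b_i\geq0$ that vanishes near the projection of $W$ to $\Omega_i$ and is positive on $\partial\Omega_i$. A mollified distance to a small neighborhood of the convex hull of that projection has these properties.

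Denote the scalar coordinates by $\theta_1,\dots,\theta_n$. With constants $A,\rho>0$, define
\begin{gather*}
\psi(\theta)=\frac12\sum_{l=1}^n\kappa^l\theta_l^2+A\sum_ib_i(\theta^i),\\
q_l=\psi-\rho\,\theta_l\quad(1\leq l\leq n),\qquad q_{n+1}=\psi+\rho\sum_{l=1}^n\theta_l.
\end{gather*}
The linear system
\begin{equation}\label{bal}
\sum_jv_j=1,\qquad\sum_jv_j\nabla q_j(a)=0
\end{equation}
is equivalent to $\sum_jv_j=1$ and $v_l-v_{n+1}=\partial_l\psi(a)/\rho$. It is nonsingular. Its solution lies in $(0,1)^{n+1}$ for all $a$ near $W$ if $\rho$ is large. The potential is
\[
P(\theta;a)=\frac12\sum_{l=1}^n\kappa^l(\theta_l-a_l)^2+A\sum_ib_i(\theta^i).
\]

Its Hessian is positive definite on the convex set $\overline\Omega$, so $a$ is its only critical point. On $W$ it is independent of $A$, while its minimum on $\partial\Omega$ tends to infinity with $A$, uniformly in $a$. This gives (H1) and (H2) for large $A$.

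Moreover, $H(a)=\operatorname{diag}(\kappa,\dots,\kappa^n)$. By the min--max principle, the natural frequencies $\omega_1\leq\dots\leq\omega_n$ satisfy
\[
\kappa^l/\lambda_+\leq\omega_l^2\leq\kappa^l/\lambda_-.
\]
Hence $\omega_{l+1}>3\omega_l$. Each frequency thus exceeds any sum of two or three smaller ones, and (H3) holds.

We have used the nonsingularity of \eqref{bal}, the positivity of $v$ and of $\nabla^2P$, the inequality in (H2), and the gaps $\omega_{l+1}>3\omega_l$. All of these persist under $C^2$-small changes of $q$, and none is affected by additive constants. Each $q_j$ is a sum of functions of single joints. Lemma \ref{lem:route} therefore allows us to replace it by a routed muscle. \qed

\section{Stable and unstable cases}\label{sec:cases}

We close with two analytical examples. The first satisfies the frequency condition, and the second shows what can happen without it.

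\subsection{The 1-link-2-muscle finger}

Take the arrangement of \cite[Example 4.3]{KKGM}, with moment of inertia $I_0$ and viscosity coefficient $\mu_0$. The computations there give $q_1'<0<q_2'$ and $q_1'',q_2''>0$ on $\Omega=(0,\pi/6)$. Thus (H1) holds on every compact interval $W\subset\Omega$, with $v$ proportional to $(q_2',-q_1')$, and (H3) is automatic. By Remark \ref{rem:local}, for large $K$ the finger follows every target motion in $W$, provided that it starts near the target.

If $W$ is a sufficiently short interval around a point of $\Omega$, then (H2) also holds. Theorems \ref{thm:upper} and \ref{thm:lower} then apply with $\mu=\nu=\mu_0/I_0$. Let $C$ be the constant in \eqref{upper}, and let $2CK^{-1/2}\leq\eta\leq K^{-1/4}$. The least time after which a feed-forward control can guarantee the accuracy $\eta$ is
\[
\frac{2I_0}{\mu_0}\log\frac1{\eta K^{1/4}}+O(1).
\]
The logarithmic dependence on $\eta$ resembles Fitts's empirical law \cite{Fi}.

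\subsection{A resonant system}

Let $n=2$, $\Omega=\{|\theta|<10\}$, $W=[0,1]\times[-1,1]$, $M=I$ and $D=\mu I$ with $\mu=1/10$. Consider
\[
P(a+x;a)=\tfrac12\omega_1^2x_1^2+\tfrac12\omega_2^2x_2^2+\sigma a_2\,\Psi(x),
\]
where $\omega_1=1+a_1$, $\omega_2=2-a_1$ and $\Psi(x)=x_1^2x_2+x_1x_2^2$.

This is a cubic polynomial in $\theta$. It therefore arises from the smooth length functions $\mathrm{const}\pm C\theta_1^j\theta_2^l$ with $1\leq j+l\leq3$, using tensions in $(0,1)$ when $C$ is large. We do not claim that these lengths come from a particular routing. Fix $\sigma>0$ so small that $\nabla^2P>0$ on $\overline\Omega$ and (H1), (H2) hold. Hypothesis (H3) fails at $a_1=0$ and at $a_1=1$.

We combine the classical exchange of energy at a $1:2$ resonance \cite{AKN} with a slow cycle of parameters. For a related mechanism of energy growth without friction, see \cite{GT}.

\begin{prop}\label{prop:res}
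There is $B>0$ with the following property. For all sufficiently large $K$, there is a target motion for which an admissible solution under the control \eqref{ctrl} reaches $\partial\Omega$.
\end{prop}

\begin{proof}
Write $a=\theta_d$ and choose $f=\ddot a+\mu\dot a+g$. Then $\ddot x+\mu\dot x+\ep^{-2}\nabla P=g$, which we consider on all of $\RR^2$. Keep $a=x=g=0$ until $t_0$. Afterward $\ep=K^{-1/2}$, and the amplitudes $\zeta_j=\omega_j^{1/2}x_j+i\ep\omega_j^{-1/2}\dot x_j$ satisfy
\begin{equation}\label{amp}
\dot\zeta_j=-\frac{i\omega_j}\ep\zeta_j-\frac\mu2(\zeta_j-\bar\zeta_j)+\frac{\dot\omega_j}{2\omega_j}\bar\zeta_j-\frac{i\sigma a_2}{\ep\sqrt{\omega_j}}\,\partial_j\Psi(x)+\frac{i\ep g_j}{\sqrt{\omega_j}}.
\end{equation}

We describe one step of duration $2$, during which $g=0$. Time is measured from its beginning. Suppose that the target is at rest at $a=0$, and that
\begin{equation}\label{start}
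R:=|\zeta_1|>0,\qquad 9\leq|\zeta_2|^2/R^2\leq11.
\end{equation}
Fix a nonzero smooth function $b\geq0$ supported in $(0,1)$. On $[0,1]$, set $a_1=0$ and $\sigma a_2=\ep\rho\,b(t)/R$, where $\rho\in\RR$ will be chosen. The equation for
\[
u_j=R^{-1}e^{\mu t/2+i\omega_jt/\ep}\zeta_j
\]
does not involve $R$. Since $(\omega_1,\omega_2)=(1,2)$, its averaged equation in the sense of Proposition \ref{prop:av} is
\[
\frac{du_1}{d\tau}=-2i\bar u_1u_2,\qquad\frac{du_2}{d\tau}=-iu_1^2,\qquad d\tau=\frac{\rho\,b(t)e^{-\mu t/2}}{4\sqrt2}\,dt.
\]

This system conserves $Z=|u_1|^2+2|u_2|^2\in[19,23]$ and $Z_1=\re(\bar u_1^2u_2)$. The function $X=|u_1|^2$ starts at $1$, so $2Z_1^2\leq Z-1$. Hence
\[
\Big(\frac{dX}{d\tau}\Big)^2=8X^2(Z-X)-16Z_1^2\geq8(X-1)\big((X+1)(Z-X)-1\big).
\]
For $1\leq X\leq5Z/6$, the right-hand side is at least $8(X-1)$. Initially we also have $d^2X/d\tau^2=8Z-12>0$. Thus, in at least one direction of $\tau$, $X$ increases to $5Z/6$ within a uniformly bounded time. We choose $\rho$ so that $X=5Z/6$ at $t=1$. Then $|u_2|^2=Z/12$, and $|\rho|\leq\rho_0$ for a fixed $\rho_0$.

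On $[1,2]$, keep $a_2=0$ and move $a_1$ from $0$ to $1$ along a fixed smooth profile that is constant near both ends. We apply Proposition \ref{prop:av} after removing the phases $\ep^{-1}\int\omega_j\,dt$. Only the term $-\mu\zeta_j/2$ survives. At $t=2$ the exact solution therefore satisfies
\[
\frac{|\zeta_1|^2}{|\zeta_2|^2}=10+O(\ep),\qquad\frac{|\zeta_2|^2}{R^2}=\frac Z{12}e^{-2\mu}+O(\ep)\geq1.2
\]
for small $\ep$, uniformly in the initial data \eqref{start}. The system is symmetric under $x_1\leftrightarrow x_2$, $a_1\mapsto1-a_1$. Up to this symmetry we are back in the situation \eqref{start}, with $R^2$ multiplied by at least $1.2$. The step can thus be repeated indefinitely.

If $R\geq R_0\ep$ with $R_0=\rho_0\|b\|_{C^2}/\sigma$, then $|a_2|,|\dot a_2|,|\ddot a_2|\leq1$ in this and all later steps. To start the process, keep $a=0$ and apply $g_j=A_j\cos(\omega_jt/\ep)$ for one unit of time after $t_0$. By \eqref{amp} and Proposition \ref{prop:av}, the final value of $|\zeta_j|/\ep$ tends to a positive multiple of $A_j$ as $\ep\to0$. Suitable constants $A_1,A_2>0$ therefore give \eqref{start} with $R\geq R_0\ep$.

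The target motion and the force so constructed obey a bound $B$ independent of $K$. During each step the phases of $\zeta_j$ make full turns, so $|x|$ attains a size comparable to $R$. Since $R$ grows geometrically, the solution reaches $\partial\Omega$.
\end{proof}

\end{document}
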